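# Soundness and Completeness of a First-Order Reduction for a SPARQL Fragment with Nested Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers such as SpeCS decide SPARQL containment by translating two queries without aggregation into a first-order formula. We give a sound and complete translation for queries with arbitrarily nested COUNT, SUM and AVG, together with MIN and MAX of stored values, projection, DISTINCT, nested negation and property paths. It covers bag equivalence, containment and subsumption over finite datasets with exact arithmetic. Its output is a first-order sentence over triple, path and arithmetic atoms, with no aggregation. There are two restrictions: computed numbers are never tested, and no two variables are tested for term identity. Neither can be dropped. We deduce that bag equivalence, and containment in a query without projection, are decidable for three subclasses that limit negation and comparisons but not the depth of aggregation. One allows property paths, one allows MIN, MAX and linear comparisons, and one allows nested negation and $\mathcal{SHI}$ axioms.

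## 1. Introduction

An optimizer that rewrites a SPARQL query [3] needs to know that the answers stay the same. This leads to the problems of query containment and equivalence. Both are usually studied under set semantics and without aggregation. Analytical queries, however, keep duplicates and feed one aggregate into another.

Figure 1 gives an example. The first query adds up album prices. The second replaces each price by the average price for the same artist, and then adds. They are equivalent because denominators cancel across a whole group, whose size is unbounded.

```
P  = ?x :artist ?y . ?x :price ?p . filter(isNumeric(?p))

Q1 = select (sum(?p) as ?t) { P }

Q2 = select (sum(?m) as ?t)
     { P { select ?y (avg(?p) as ?m) { P } group by ?y } }
```
*Figure 1: Two equivalent queries with different depths of aggregation.*

The solver SpeCS [2] reduces containment and subsumption to first-order validity. Spasić and Vujošević Janičić [1] study the soundness and completeness of this reduction, and propose extending it to more of the language and to $\mathcal{SHI}$ axioms. Aggregation looks like a natural limit of the approach, since first-order logic cannot count.

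Static analysis of SPARQL has been studied for well-designed patterns [4, 19], under $\mathcal{SHI}$ axioms [5], and with property paths [6], all under set semantics. For relational queries, bag equivalence of conjunctive queries is classical [7]. With one level of aggregation, equivalence is decidable for count, sum and max, even with unions, comparisons and negated atoms [8, 9]. Averages of conjunctive queries are treated in [10]. DeHaan [11] handles nested aggregation in conjunctive queries, but models aggregates as abstract collection constructors, which hides identities such as that of Figure 1. Cohen [12] recently bounded the counterexamples for conjunctive queries that mix sets and bags. We know of no complete method for nested aggregates with their arithmetic meaning.

In this paper, we show that aggregation of any depth can be eliminated from these problems. We assume that computed numbers are never tested and that no two variables are tested for term identity (Definition 2.1).

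- **Reduction.** For each of bag equivalence, containment and subsumption, we compute a first-order sentence over triple, path and arithmetic atoms. It holds in all finite datasets exactly when the queries are in that relation (Theorems 4.6 and 4.7).
- **Decidability.** Bag equivalence, and containment in a query without projection, are decidable in three cases (Theorem 5.2). Two of them forbid negation inside negation, DISTINCT or grouping. The third allows it on one shared variable. Each also limits comparisons, and only the first allows paths.
- **Limits.** The reduction becomes impossible if either assumption is dropped (Propositions 5.3 and 5.4).

Our results do not subsume those for one level of aggregation, which allow identity tests.

The proof duplicates the nodes of a dataset and treats the numbers of copies as indeterminates, as in [7, 12, 13]. Without averages this produces polynomials, whose monomials involve few nodes. Averages produce rational functions, in which cancellation can involve the whole dataset. The main step shows that a failure to cancel always has a witness of bounded size. It adapts the method of shifted partial derivatives, due to Kayal [14] and applied to extremal monomials by Forbes [15]. It also uses a counting argument in the spirit of Håstad's switching lemma [16].

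**Overview of the paper.** Section 2 defines the queries and the relations between them. Section 3 constructs the sentences, and Section 4 proves soundness and completeness. Section 5 treats decidability. Section 6 concludes.

## 2. SPARQL with Aggregation and the Containment Problem

RDF terms have four *sorts*: IRIs, blank nodes, numeric literals and other literals. Each sort is infinite. A numeric literal $a$ has a rational value $\mathrm{val}(a)$, and we put $\mathrm{val}(a)=0$ for other terms.

In RDF, `1`, `01` and `001` are different terms with the same value. Accordingly, we assume that every rational is the value of infinitely many literals. Arithmetic is exact.

A *dataset* is a finite set of RDF triples. We do not consider named graphs. Let $C$ be the finite set of *constants*, that is, the terms mentioned in the queries and axioms under consideration. The domain $\mathrm{dom}(D)$ consists of $C$ and the terms of $D$.

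### 2.1 Syntax

We distinguish *term variables* $x,y,\dots$, which are bound to terms, from *computed variables* $v$, which are bound to rationals.

**Definition 2.1 (Query).** Queries are generated by the following grammar.

```
Q ::= s p o | s e o | Q . Q | Q union Q
    | Q diff Q | Q minus Q | Q optional Q
    | Q filter R | select X Q | distinct Q | Q bind v := E
    | group K (Q; v1 := g1, ..., vn := gn)
g ::= count(*) | count(x) | count(distinct x)
    | sum(E) | avg(E) | min(E) | max(E)
```

Here $s,p,o$ are constants or term variables, and $e$ is a regular expression over IRIs and their inverses. The expression $E$ is a polynomial with rational coefficients in variables of either kind. The condition $R$ is a Boolean combination of $\mathrm{bound}(x)$, sort tests, identity tests $x=c$ with $c\in C$, and comparisons $E\ge0$. The variables defined by `bind` and `group` are new, and the argument of `count` is a term variable outside the set $K$ of keys.

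An *output variable* is one that is neither removed by `select` or `group` nor confined to a right operand of `diff` or `minus`. We require the following.

- **(R1) Computed variables are not tested.** They do not occur in filters, keys, or arguments of `min` and `max`. None is an output variable of the operand of `distinct`. None is an output variable of both operands of a join, `diff`, `minus` or `optional`.
- **(R2) No two variables are tested for term identity.** The grammar has no such filter, and no path expression $e$ matches the empty word.

Joins on term variables and comparisons between stored numeric values are allowed.

### 2.2 Semantics

A query returns a bag of partial mappings. Triple and path patterns return each match once. A join multiplies multiplicities, `union` and `select` add them, and `distinct` removes duplicates.

The query $Q_1\ \mathtt{diff}\ Q_2$ keeps the answers of $Q_1$ that are compatible with no answer of $Q_2$. The operator `minus` does the same, but disregards pairs with disjoint domains. The operator `optional` is the union of the join and `diff`.

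An expression is *undefined* if one of its variables is unbound or bound to a non-numeric term. In that case a comparison is false and `bind` leaves its variable unbound. Other tests on an unbound variable are false too.

The operator `group` partitions the answers by their restriction to $K$. For each part, it returns one mapping with the keys and the aggregates. If $K=\varnothing$, there is exactly one part, possibly empty. The aggregate `count(x)` counts the answers that bind $x$. An aggregate of $E$ is unbound if $E$ is undefined on some member of the part. On the empty part, `min` and `max` are unbound and the other aggregates are $0$.

### 2.3 Containment, subsumption and equivalence

**Definition 2.2 (Relations).** On a dataset $D$, we write:

- $Q_1\equiv Q_2$ (*bag equivalence*) if the queries return the same bag;
- $Q_1\sqsubseteq Q_2$ (*containment*) if every answer of $Q_1$ is an answer of $Q_2$;
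- $Q_1\mathrel{\dot\sqsubseteq}Q_2$ (*subsumption*) if every answer of $Q_1$ extends to an answer of $Q_2$.

The last two relations ignore multiplicities of final answers, as in [1]. A relation holds over a class of datasets if it holds on each member.

**Definition 2.3 (Blow-up).** A dataset $D'$ is a *blow-up* of $D$ if there is a surjection $h:\mathrm{dom}(D')\to\mathrm{dom}(D)$ such that:

1. $h$ preserves sorts and values;
2. $h^{-1}(c)=\{c\}$ for all $c\in C$;
3. a triple over $\mathrm{dom}(D')$ is in $D'$ exactly when its image is in $D$.

For any positive integers $\mathbf n=(n_a)_{a\in\mathrm{dom}(D)\setminus C}$, there is a blow-up $D^{\mathbf n}$ in which $a$ has $n_a$ preimages. A blow-up of a blow-up of $D$ is again a blow-up of $D$.

## 3. Modeling Queries with Aggregation

### 3.1 Theory signature

*Formulas* are first-order formulas without equality between variables. Their atoms are:

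- triple atoms $\beta(s,p,o)$ and path atoms $e(s,o)$;
- tests $x=c$ and sort tests;
- polynomial inequalities in the values $\mathrm{val}(x)$.

Quantifiers range over $\mathrm{dom}(D)$. As an intermediate language, we use the following expressions.

**Definition 3.1 (Aggregate expression).**

$$\tau::=r\mid \mathrm{val}(x)\mid[\varphi]\mid\tau+\tau\mid\tau\cdot\tau\mid \mathrm{Sum}_y\,\tau\mid \mathrm{Avg}_\gamma(\bar y_j:\varphi_j:\tau_j)_{j\in J}$$

Here $r\in\mathbb Q$, the value of $[\varphi]$ is $1$ or $0$ according to the truth of $\varphi$, and $\mathrm{Sum}_y$ sums over $\mathrm{dom}(D)$. The set $J$ is finite and nonempty.

A *row* of Avg is a pair $(j,\bar b)$ such that $\varphi_j$ holds for $\bar y_j=\bar b$. The value of Avg is the mean of $\tau_j(\bar b)$ over its rows, or $0$ if there are none. The *guard* $\gamma$ is a formula that is true exactly when a row exists.

The size $|\tau|$ is $1$ for the first three forms and is additive for $+$ and $\cdot$. The size of $\mathrm{Sum}_y\tau$ is $|\tau|+1$, and that of Avg is $\sum_j(|\bar y_j|+|\tau_j|)$.

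### 3.2 Transforming queries into formulas

**Definition 3.2 (Branch).** A *branch* consists of a set $X$ of *visible* term variables, a tuple $\bar y$ of *hidden* term variables, a formula $\varphi$, and a pair $(\varepsilon_v,\tau_v)$ for each computed variable $v$. Here $\varepsilon_v$ is a formula and $\tau_v$ is an aggregate expression. All free variables lie in $X\bar y$.

A *row* of the branch is an assignment to $X\bar y$ that satisfies $\varphi$. It yields the mapping that agrees with it on $X$ and binds $v$ to $\tau_v$ whenever $\varepsilon_v$ is false.

**Lemma 3.3.** For every query one can compute a finite family of branches such that, on every dataset, the multiplicity of a mapping equals the number of rows that yield it.

*Proof.* We use induction on the query. Hidden variables are always renamed apart. If $v$ is not an output variable, we put $(\varepsilon_v,\tau_v)=(\top,0)$.

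*Triple and path patterns.* There is one branch, whose formula is the corresponding atom.

*Union and join.* A union collects the branches of its operands. A join has a branch $(X\cup X',\bar y\bar y',\varphi\wedge\varphi')$ for each pair of branches. By (R1), each computed variable comes from at most one operand.

*Negation.* For `diff`, conjoin to each left branch the formula $\neg\exists(X'\setminus X)\bar y'\,\varphi'$ for every right branch. For `minus`, do so only when $X\cap X'\ne\varnothing$. The operator `optional` reduces to the preceding cases.

*Filter, select and distinct.* A filter is specialized to the bound variables $X$ and conjoined. The operator `select` hides the term variables that it removes and resets the computed ones. For `distinct`, replace all branches with the same $X$ by one with formula $\bigvee_j\exists\bar y_j\varphi_j$ and no hidden variables.

*Bind.* In branch $j$, substitute $\mathrm{val}(x)$ and $\tau_v$ into $E$ to get $\tau_{E,j}$. Let $\varepsilon_{E,j}$ be the disjunction of $\varepsilon_v$ and "$x$ is not numeric" over the variables $v,x$ of $E$. If $E$ uses a term variable outside $X_j$, take $(\varepsilon_{E,j},\tau_{E,j})=(\top,0)$ instead. This pair is assigned to the new variable.

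*Group.* Consider each $K'\subseteq K$ for which $J=\{j:X_j\cap K=K'\}$ is nonempty. Put $\bar z_j=(X_j\setminus K)\bar y_j$ and $\gamma=\bigvee_{j\in J}\exists\bar z_j\varphi_j$. Create a branch with visible set $K'$, no hidden variables and formula $\gamma$, or formula $\top$ if $K=\varnothing$. With $j$ ranging over $J$, the aggregates are as follows.

- `count(*)` is $\sum_j\mathrm{Sum}_{\bar z_j}[\varphi_j]$. For `count(x)`, keep only the $j$ with $x\in X_j$.
- `count(distinct x)` is $\mathrm{Sum}_x[\bigvee_{j:x\in X_j}\exists(\bar z_j\setminus x)\varphi_j]$.
- `sum(E)` is $\sum_j\mathrm{Sum}_{\bar z_j}([\varphi_j]\cdot\tau_{E,j})$.
- `avg(E)` is $\mathrm{Avg}_\gamma(\bar z_j:\varphi_j:\tau_{E,j})_j$.
- `max(E)` is the same average with $\varphi_j$ replaced by $\varphi_j\wedge\neg\bigvee_{i\in J}\exists\bar z_i'(\varphi_i'\wedge\tau'_{E,i}>\tau_{E,j})$, where primes denote renamed copies. The inequality is an atom by (R1). Since datasets are finite, $\gamma$ is still a guard. The aggregate `min(E)` is symmetric.

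For counts, $\varepsilon_v=\bot$. For the other aggregates, $\varepsilon_v=\bigvee_j\exists\bar z_j(\varphi_j\wedge\varepsilon_{E,j})$. For `min` and `max` with $K=\varnothing$, add the disjunct $\neg\gamma$. ∎

### 3.3 Eliminating aggregation

We give each element an indeterminate weight, which stands for its number of copies in a blow-up. The list $L$ below names elements whose weights have been sent to zero, one after another.

**Definition 3.4 (Weighted evaluation).** Let $C\subseteq B\subseteq\mathrm{dom}(D)$, let $L$ be a list of distinct elements of $B\setminus C$, and put $U=B\setminus L$. Let $w_b$ be an indeterminate for $b\in U\setminus C$, and let $w_b=1$ for $b\in C\cup L$.

For a tuple $\bar b$, put $w^{\bar b}=\prod_iw_{b_i}$. Its *rank* is the vector that counts the occurrences in $\bar b$ of the successive members of $L$.

For any assignment $\bar a$ in $\mathrm{dom}(D)$, the rational function $\langle\tau\rangle^{B,L}(\bar a)$ is defined by recursion.

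- Numbers, values, $+$ and $\cdot$ keep their meaning. Formulas are evaluated in the whole of $D$.
- $\mathrm{Sum}_y\tau$ evaluates to $\sum_{b\in U}w_b\langle\tau\rangle^{B,L}(\bar a,b)$.
- Among the rows of Avg with all entries in $B$, *keep* those of lexicographically least rank. The result is
$$\frac{\sum_{\text{kept }(j,\bar b)}w^{\bar b}\,\langle\tau_j\rangle^{B,L}(\bar a,\bar b)}{\sum_{\text{kept }(j,\bar b)}w^{\bar b}},$$
or $0$ if there is no row in $B$.

The evaluation is *closed* if every call of Avg that finds no row in $B$ has a false guard. We write $\langle\tau\rangle_D$ when $B=\mathrm{dom}(D)$ and $L$ is empty.

All denominators are nonzero polynomials with nonnegative coefficients. So these functions are defined at all positive weights.

**Definition 3.5 (Formula $Z_\tau$).** Let $\tau$ have free variables $\bar x$, and put $k=\max(|\tau|,|C|,2)$. Let $u_0$ be the largest integer $u$ with
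$$u\le22k\,(k\log_2(u+2k)+3),$$
and put $N=u_0+k(u_0+2k)^k$. Thus $N=2^{O(k\log k)}$.

For $n\le N$, consider the symbols $B_n=C\cup\{z_1,\dots,z_n\}$. An *instance* is obtained from a formula or guard of $\tau$ by replacing the variables bound by Sum and Avg with members of $B_n$. A *diagram* $\delta$ is a conjunction that contains each instance or its negation.

Given $\delta$ and a list $L$ of distinct $z_i$, carry out Definition 3.4 formally on $B_n$, reading truth values from $\delta$. This determines whether the evaluation is closed. It also produces a fraction $P/P_0$, where $P_0\in\mathbb Q[w]$ is nonzero and $P$ is a polynomial in $w$, $\mathrm{val}(\bar x)$ and $\mathrm{val}(\bar z)$.

The formula $Z_\tau(\bar x)$ is the conjunction, over all $(n,\delta,L)$ with a closed evaluation, of
$$\forall\bar z\,\Big(\delta\wedge\bigwedge_iz_i\notin C\ \Rightarrow\ \bigwedge_pp(\mathrm{val}(\bar x),\mathrm{val}(\bar z))=0\Big).$$
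Here $p$ ranges over the coefficients of $P$ as a polynomial in $w$. The $z_i$ are not required to denote distinct elements.

### 3.4 Modeling the relations

In each branch, put $f_v=1-[\varepsilon_v]$, which indicates that $v$ is bound.

**Definition 3.6 (Sentences $\Psi_{\dot\sqsubseteq}$ and $\Psi_\sqsubseteq$).** For a branch $i$ of $Q_1$ and a branch $j$ of $Q_2$, let
$$\Delta_{ij}=\sum_vf_{v,i}\big(1-f_{v,j}+(\tau_{v,i}-\tau_{v,j})^2\big).$$
The sentence $\Psi_{\dot\sqsubseteq}$ is
$$\bigwedge_i\forall X_i\bar y_i\Big(\varphi_i\Rightarrow\bigvee_{j:X_j\supseteq X_i}\exists(X_j\setminus X_i)\bar y_j\,(\varphi_j\wedge Z_{\Delta_{ij}})\Big).$$
For $\Psi_\sqsubseteq$, use only the $j$ with $X_j=X_i$, and add $\sum_vf_{v,j}(1-f_{v,i})$ to $\Delta_{ij}$.

All summands of $\Delta_{ij}$ are nonnegative. For two rows that agree on $X_i$, it therefore vanishes exactly when the second mapping extends the first (for subsumption) or equals it (for containment).

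The disjunction must stay inside the implication, since the test of one disjunct at a time in [1, Section 5.1] is incomplete when `diff` is present. For example, with $P$ = `?x a :A` and $P'$ = `?x a :B`, the pattern $P$ is contained in the union of $P\,.\,P'$ and $P\ \mathtt{diff}\ P'$, but in neither of them.

**Definition 3.7 (Sentence $\Psi_\equiv$).** First split each branch according to which hidden variables denote which constants. Substitute those constants, and conjoin $y\notin C$ for the remaining hidden variables. Encode the computed part of a mapping by the vector $\xi=(f_v,f_v\tau_v)_v$.

For a set $X$ and $d\ge0$, form a family $I(X,d)$ of triples $(\sigma_i,\varphi_i,\xi_i)$. It has one member for each branch with visible set $X$ and $d$ hidden variables, and each of the $d!$ ways to name those variables $y_1,\dots,y_d$. The sign $\sigma_i$ is $1$ for $Q_1$ and $-1$ for $Q_2$.

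For each monomial $\pi$ of degree less than $|I(X,d)|$, put
$$M_{X,d,\pi}=\sum_{i\in I(X,d)}\sigma_i[\varphi_i]\,\pi(\xi_i).$$
The sentence $\Psi_\equiv$ is the conjunction of all $\forall X\bar y\;Z_{M_{X,d,\pi}}$.

**Procedure 3.8.** Let $\sim$ be one of the three relations, and let $\mathcal K$ be a class of datasets closed under blow-ups. The question whether $Q_1\sim Q_2$ over $\mathcal K$ is reduced to the question whether every member of $\mathcal K$ satisfies $\Psi_\sim$.

Its correctness follows from Theorems 4.6 and 4.7.

## 4. Correctness of the Proposed Modeling

We first show that $Z_\tau$ expresses the vanishing of $\langle\tau\rangle_D$ as a rational function (Section 4.1). Soundness and completeness then follow (Sections 4.2 and 4.3).

### 4.1 Blow-ups and weights

**Lemma 4.1.** Let $h$ map $D^{\mathbf n}$ onto $D$, and let $\bar a'$ be an assignment in $D^{\mathbf n}$.

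1. A formula holds at $\bar a'$ in $D^{\mathbf n}$ if and only if it holds at $h\bar a'$ in $D$.
2. The value of $\tau$ at $\bar a'$ in $D^{\mathbf n}$ is $\langle\tau\rangle_D(h\bar a')$ evaluated at $w=\mathbf n$.
3. If $\langle\tau\rangle_{D^{\mathbf n}}(\bar a')\ne0$, then $\langle\tau\rangle_D(h\bar a')\neq0$.

*Proof.* (1) Paths in $D^{\mathbf n}$ project to $D$. A path of positive length in $D$ lifts with any prescribed preimages as endpoints. The other atoms are preserved by Definition 2.3. Induction on the formula, using the surjectivity of $h$, gives the claim.

(2) Use induction on $\tau$, part (1), and the fact that a tuple $\bar b$ has $\prod_in_{b_i}$ preimages, where $n_c=1$ for $c\in C$.

(3) A nonzero rational function is nonzero at some positive integer point. By (2), $\tau$ is then nonzero at a preimage of $\bar a'$ in a blow-up of $D^{\mathbf n}$. This is also a blow-up of $D$, so (2) applies again. ∎

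**Lemma 4.2.** Let $b\in U\setminus C$, and let $Lb$ be $L$ with $b$ appended. At any positive values of the other weights,
$$\lim_{w_b\to0^+}\langle\tau\rangle^{B,L}(\bar a)=\langle\tau\rangle^{B,Lb}(\bar a).$$

*Proof.* We use induction on $\tau$, for all assignments at once. The cases other than Sum and Avg are immediate.

In a Sum, the summand for $b$ is $w_b$ times a convergent function, so it tends to $0$. The other summands converge by the induction hypothesis.

In an Avg with rows in $B$, divide the numerator and the denominator by the least power of $w_b$ among the kept rows. The denominator now has a positive limit. The rows that survive in the limit are those with the fewest occurrences of $b$, and these are exactly the rows kept for $Lb$. ∎

**Lemma 4.3.** Let $k$ be as in Definition 3.5, and put $\rho=|U\setminus C|+2k$. Then $\langle\tau\rangle^{B,L}(\bar a)$ is a sum of at most $\rho^k$ fractions whose numerators and denominators have degree at most $k$. At most $k\rho^k$ elements occur in the rows kept during its evaluation.

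*Proof.* The rows kept in one call have the same rank. They therefore contain the same members of $L$, of which there are at most $k$. As $|U|+k\le\rho$, at most $\rho^{|\bar y_j|}$ rows of component $j$ are kept. A Sum has at most $\rho$ summands.

We have $\rho^a+\rho^b\le\rho^{a+b}$ for $a,b\ge1$. By induction, the value is a sum of at most $\rho^{|\tau|}$ fractions, and the recursion tree has at most $\rho^{|\tau|}$ leaves.

Degrees add under products. They grow by one under Sum, and by at most $\max_j|\bar y_j|$ under Avg. So they are at most $|\tau|$. Finally, at most $k$ elements are chosen along each path of the recursion tree. ∎

The next lemma is the source of the bound on witnesses.

**Lemma 4.4.** Let $G=\sum_{i=1}^mp_i/q_i$ be a nonzero rational function over $\mathbb Q$, where all $p_i,q_i$ have degree at most $k\ge1$. Put $t=\lceil\log_2m\rceil+2$. Then at most $22kt$ variables divide the numerator of $G$ in lowest terms.

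*Proof.* A linear order of the variables orders the Laurent monomials lexicographically by their exponents. The formal series with well-ordered support form a field, the field of Hahn series. It contains the rational functions, and partial derivatives act on it term by term.

If $q=c\,w^\eta(1-r)$, where $w^\eta$ is the least monomial of $q$, then $1/q$ expands as $c^{-1}w^{-\eta}\sum_{j\ge0}r^j$. Hence the expansion of $p/q$ depends on the order only through $\eta$.

Fix an order. Let $w^\alpha$ be the least monomial in the expansion of $G$. Let $V$ be the set of variables with nonzero exponent in $\alpha$, and put $n=|V|$.

*Step 1: $n\le18kt$.* We may assume $n\ge2t$. Put $\ell=kn$, and let $F$ be the field of rational functions in the variables outside $V$. Consider the functions $w^\lambda\partial_TG$, where $T\subseteq V$ has size $t$, $\partial_T$ differentiates once in each variable of $T$, and $w^\lambda$ is a monomial in $V\setminus T$ of degree at most $\ell$.

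The least monomial of $w^\lambda\partial_TG$ has exponent $\alpha-1_T+\lambda$, because $\alpha$ is nonzero on $T$. The $V$-part of this exponent determines $(T,\lambda)$, and it is unchanged under multiplication by a nonzero element of $F$. So these $\binom nt\binom{n-t+\ell}{\ell}$ functions are linearly independent over $F$.

On the other hand, $\partial_T(p_i/q_i)$ is a polynomial of degree at most $k(t+1)$ divided by $q_i^{t+1}$. All our functions thus lie in the $F$-span of the quotients $w^\kappa/q_i^{t+1}$, where $w^\kappa$ is a monomial in $V$ of degree at most $\ell+k(t+1)$. Therefore
$$\binom nt\binom{n-t+\ell}{\ell}\le m\binom{n+\ell+k(t+1)}{n}.$$
We also have
$$\frac{\binom{n+\ell+k(t+1)}n}{\binom{n+\ell}n}\le\Big(1+\frac1k\Big)^{k(t+1)}\le3^{t+1},\qquad
\frac{\binom{n+\ell}\ell}{\binom{n-t+\ell}\ell}=\prod_{i=0}^{t-1}\Big(1+\frac\ell{n-i}\Big)\le(3k)^t.$$
Since $3m\le2^t$, it follows that $(n/t)^t\le\binom nt\le(18k)^t$.

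*Step 2: at most $4kt$ variables outside $V$ divide the numerator.* Let $Y$ be the set of these variables. For $T\subseteq Y$, let $<_T$ be the order that moves $T$ to the front and keeps the original order inside $T$ and outside $T$. Let $g_i(T)$ be the coefficient of $w^\alpha$ in the expansion of $p_i/q_i$ under $<_T$, and put $g=\sum_ig_i$.

Then $g(\varnothing)\ne0$. If $T\ne\varnothing$, the first variable of $<_T$ divides the numerator of $G$. It therefore has a positive exponent in every monomial of the expansion. Its exponent in $\alpha$ is zero, so $g(T)=0$.

Fix $i$ and $T$. Let $w^\eta$ be the least monomial of $q_i$ under $<_T$, and let $W$ be its set of variables, so $|W|\le k$. We claim that
$$g_i(T\cup R)=g_i(T)\quad\text{for all }R\subseteq Y\setminus(T\cup W).\tag{1}$$
Let $w^{\eta'}$ be another monomial of $q_i$, and let $a$ be the first variable under $<_T$ at which $\eta$ and $\eta'$ differ. Then $\eta'_a>\eta_a$. Every variable $b$ with $\eta'_b<\eta_b$ lies in $W$ and comes after $a$. It still comes after $a$ under $<_{T\cup R}$, because $b\notin R$. So $w^\eta$ remains least, which proves (1).

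For $S\subseteq Y\setminus T$, put
$$\nabla_i(T,S)=\sum_{R\subseteq S}(-1)^{|R|}g_i(T\cup R).$$
If $S$ is nonempty and misses $W$, this is zero by (1). If $a\in S\cap W$, then
$$\nabla_i(T,S)=\nabla_i(T,S\setminus\{a\})-\nabla_i(T\cup\{a\},S\setminus\{a\}).$$
By induction on $j$, for each $i$ and $T$ at most $(2k)^j$ sets $S$ of size $j$ have $\nabla_i(T,S)\ne0$.

However, $\sum_i\nabla_i(\varnothing,S)=g(\varnothing)\ne0$ for every $S\subseteq Y$. Thus $\binom{|Y|}t\le m(2k)^t\le(4k)^t$, and $|Y|\le4kt$. ∎

**Lemma 4.5.** For every dataset $D$ and assignment $\bar a$, we have $D\models Z_\tau(\bar a)$ if and only if $\langle\tau\rangle_D(\bar a)$ is the zero rational function.

*Proof.* ($\Rightarrow$) Suppose $\langle\tau\rangle_D(\bar a)\ne0$. Take $B=\mathrm{dom}(D)$. Starting from the empty list, extend $L$ for as long as $G=\langle\tau\rangle^{B,L}(\bar a)$ can be kept nonzero.

By Lemma 4.2, the final $G$ tends to zero as $w_b\to0^+$, for each $b\in U\setminus C$ and all positive values of the other weights. So each such $w_b$ divides its numerator. For $u=|U\setminus C|$, Lemmas 4.3 and 4.4 give
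$$u\le22k\,(k\log_2(u+2k)+3).$$
Hence $u\le u_0$.

Let $B_0$ consist of $U$ and the elements of all kept rows. Then $|B_0\setminus C|\le N$ by Lemma 4.3. Let $L_0$ be the restriction of $L$ to $B_0$.

Evaluation with $(B_0,L_0)$ follows the same recursion. Indeed, $U$ is unchanged, all kept rows lie in $B_0$, and ranks of tuples over $B_0$ compare as before. A call that finds no row in $B_0$ had no row in $D$, so its guard is false. This evaluation is therefore closed and has the value $G\ne0$. The elements of $B_0\setminus C$ violate the conjunct of $Z_\tau$ that belongs to their diagram and to $L_0$.

($\Leftarrow$) Suppose that the conjunct for $(n,\delta,L)$ is violated by $\bar z=\bar b$. The $b_i$ are not constants. So in a suitable blow-up $D'$ they have pairwise distinct preimages $\bar b'$. Choose a preimage $\bar a'$ of $\bar a$.

By Lemma 4.1(1), these preimages satisfy $\delta$, and they have the same values as before. With $B=C\cup\bar b'$, the evaluation $\langle\tau\rangle^{B,L}(\bar a')$ in $D'$ is thus closed and nonzero.

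Let $L'$ list $\mathrm{dom}(D')\setminus B$ in any order and then $L$. Under $L'$, every row inside $B$ has smaller rank than every other row. By closedness, a call with no row inside $B$ has no row at all. Hence
$$\langle\tau\rangle^{\mathrm{dom}(D'),L'}(\bar a')=\langle\tau\rangle^{B,L}(\bar a')\ne0.$$
By Lemma 4.2, the left side is an iterated limit of $\langle\tau\rangle_{D'}(\bar a')$, which is therefore nonzero. Lemma 4.1(3) gives $\langle\tau\rangle_D(\bar a)\ne0$. ∎

### 4.2 Soundness

**Theorem 4.6 (Soundness).** Let $Q_1,Q_2$ be queries as in Definition 2.1, and let $\sim$ be $\equiv$, $\sqsubseteq$ or $\dot\sqsubseteq$. If $D\models\Psi_\sim$, then $Q_1\sim Q_2$ on $D$ and on all its blow-ups.

*Proof.* By Lemma 4.1(1), every blow-up also satisfies $\Psi_\sim$. So it suffices to treat $D$. By Lemma 4.5 with all weights set to $1$, whenever $Z_\tau$ holds, the ordinary value of $\tau$ is zero.

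*Containment and subsumption.* For each row of $Q_1$, the sentence supplies a row of $Q_2$ that agrees with it on $X_i$ and has $\Delta_{ij}=0$. This row yields the required mapping.

*Equivalence.* Fix $X$, an assignment $\bar a$ to $X$, and a rational vector $g$. For any $d$ and any $d$-tuple $\bar b$, the vectors $\xi_i(\bar a,\bar b)$ take at most $|I(X,d)|$ values. If $g$ is among them, some product of fewer than $|I(X,d)|$ affine functions equals $1$ at $g$ and $0$ at the others. Since all $M_{X,d,\pi}$ vanish, we get in every case
$$\sum_{i\in I(X,d):\ \xi_i(\bar a,\bar b)=g}\sigma_i[\varphi_i(\bar a,\bar b)]=0.\tag{2}$$
Sum (2) over $\bar b$, divide by $d!$, and sum over $d$. By Lemma 3.3, the result is the difference of the multiplicities in $Q_1$ and $Q_2$ of the mapping encoded by $(\bar a,g)$. This difference is thus zero. ∎

### 4.3 Completeness

**Theorem 4.7 (Completeness).** Let $Q_1,Q_2$ be queries as in Definition 2.1, and let $\sim$ be $\equiv$, $\sqsubseteq$ or $\dot\sqsubseteq$. If $Q_1\sim Q_2$ on all blow-ups of $D$, then $D\models\Psi_\sim$.

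*Proof. Containment and subsumption.* Suppose that $\Psi_\sim$ fails at a row of branch $i$ of $Q_1$. Call a row of $Q_2$ a *candidate* if its branch occurs in the disjunction for $i$ and it agrees with the given row on $X_i$.

By Lemma 4.5, $\langle\Delta_{ij}\rangle_D$ is nonzero for each of the finitely many candidates. Choose a positive integer point $\mathbf n$ at which none of these functions vanishes, and lift the given row to $D^{\mathbf n}$. By Lemma 4.1, a row of $Q_2$ that matches the lifted row would project to a candidate whose function vanishes at $\mathbf n$. So $Q_1\sim Q_2$ fails on $D^{\mathbf n}$.

*Equivalence.* Fix $X$ and an assignment $\bar a$ to $X$ in $D$. Consider the rows of both queries with visible part $\bar a$. Each has a sign $\sigma$, a hidden part $\bar b$, and a vector $\langle\xi\rangle_D$ of rational functions. For each such vector $g$, let
$$H_g(w)=\sum_{\text{rows with vector }g}\sigma\,w^{\bar b}.$$
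Let $\mathbf n$ be a positive integer point at which distinct vectors take distinct values. Fix a preimage $\bar a'$ of $\bar a$ in $D^{\mathbf n}$. By Lemma 4.1, $H_g(\mathbf n)$ is the difference of the multiplicities of the mapping encoded by $(\bar a',g(\mathbf n))$, so it is zero. This holds at all positive integer points outside the zero set of some nonzero polynomial. Hence $H_g=0$.

Let $\bar b$ be a $d$-tuple without constants. Hidden parts contain no constants, so those with monomial $w^{\bar b}$ are rearrangements of $\bar b$. Consequently,
$$\sum_{i\in I(X,d):\ \langle\xi_i\rangle_D(\bar a,\bar b)=g}\sigma_i[\varphi_i(\bar a,\bar b)]$$
is the coefficient of $w^{\bar b}$ in $H_g$ times the number of permutations that fix $\bar b$. It is therefore zero. Multiplying by $\pi(g)$ and summing over $g$ gives $\langle M_{X,d,\pi}\rangle_D(\bar a,\bar b)=0$.

If $\bar b$ contains a constant, all $\varphi_i$ are false and the same conclusion holds. Lemma 4.5 now gives $D\models\Psi_\equiv$. ∎

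## 5. Decidable and Undecidable Cases

Truth in all finite datasets is undecidable for arbitrary sentences. However, $Z_\tau$ is only a universal closure of a Boolean combination of formulas from $\tau$ and polynomial equations. This lets us transfer decidability from logics without aggregation.

### 5.1 Decidable classes

**Definition 5.1.** A query is:

- *negation-free* if it contains no `diff`, `minus` or `optional`;
- *flat* if the right operands of these three operators, and the operands of `distinct` and `group`, are all negation-free;
- *simple* if it has no `min` or `max`, and each comparison compares one variable with a number;
- *without projection* if every `select` that removes a term variable lies inside the operand of a `distinct` or `group`.

We read $\mathcal{SHI}$ axioms as constraints on $\mathrm{dom}(D)$. A role $c$ is $\beta(x,c,y)$, and a class $A$ is $\beta(x,\mathtt{rdf{:}type},A)$. The axioms are formulas in the sense of Section 3.1. By Lemma 4.1(1), their models are closed under blow-ups.

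**Theorem 5.2.** For queries as in Definition 2.1, bag equivalence is decidable in each of the following cases. So is containment, provided that $Q_2$ is without projection.

- **(a)** Both queries are flat and simple. Property paths are allowed.
- **(b)** Both queries are flat and have no path patterns. All comparisons and all arguments of `min` and `max` are linear.
- **(c)** Both queries are simple and have no path patterns. The operands of each `diff`, `minus` and `optional` share at most one output variable. The datasets may be restricted by a given finite set of $\mathcal{SHI}$ axioms.

*Proof.* A query without projection has no hidden variables in Lemma 3.3. Therefore, for both problems, $\neg\Psi$ is effectively equivalent to a finite disjunction of sentences
$$\exists\bar z\,\big(\theta(\bar z)\wedge p(\mathrm{val}(\bar z))\ne0\big).\tag{3}$$
Here $\theta$ is a Boolean combination of tests $z=c$ and of instances of the formulas built in Lemma 3.3. Several disequations are merged by multiplying their polynomials. By Theorems 4.6 and 4.7, it suffices to decide whether some admissible dataset satisfies (3). After case distinction and substitution, we may assume that $\theta$ says that no $z_i$ is a constant.

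*Removing arithmetic in (a) and (c).* The numbers used in comparisons cut $\mathbb Q$ into points and open intervals. These define *cells* of numeric literals, and each of the other three sorts is one more cell. By case distinction, assume that $\theta$ fixes the cell of each $z_i$.

If $\theta$ has a solution, then in a blow-up it has one with distinct entries. Each numeric entry can then be replaced by a fresh literal with any value in the same cell, without changing the truth of $\theta$ or of the axioms. So (3) is satisfiable exactly when $\theta$ is satisfiable and $p$ stays a nonzero polynomial after the values fixed by the cells are substituted.

Cells can now be treated as unary predicates. A finite structure represents a dataset exactly when:

- the cells partition it;
- the constants are distinct and lie in their cells;
- subjects and predicates have legal sorts;
- every non-constant element occurs in a triple.

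*Flat queries.* Call a formula *positive* if it is built with $\wedge$, $\vee$ and $\exists$ from triple atoms, path atoms, and quantifier-free conditions on sorts, constants and values.

For a negation-free query, the branch formulas and guards of Lemma 3.3 are positive. So are the $\varepsilon_v$, apart from the negated sentences $\neg\gamma$ introduced by `min` and `max`. These can be moved out of quantifiers by case distinction. It follows that, for flat queries, all formulas of Lemma 3.3 are Boolean combinations of positive formulas. We may thus assume that $\theta$ is a conjunction of positive and negated positive formulas.

Given a model $D$ of (3), collect the values of $\bar z$ and witnesses for the existential quantifiers of the positive conjuncts. Add the terms of one triple containing each non-constant element so collected, and add $C$. The resulting set $B$ has computably bounded size.

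*Case (a).* Let $D_0$ consist of the triples of $D$ over $B$, together with a copy of a witnessing path for each path atom that was used. In each copy, replace the inner non-constant nodes by fresh terms of the same cell.

The positive conjuncts hold in $D_0$. The natural map $D_0\to D$ preserves triples, cells and the truth values of all tests $x=c$. It therefore preserves positive formulas, so the negated conjuncts also hold in $D_0$.

Removing $B$ from $D_0$ leaves disjoint paths. Hence $D_0$ has treewidth at most $|B|+1$. Path atoms are definable in monadic second-order logic. It is decidable whether a sentence of that logic has a finite model of treewidth at most a given number [17].

*Case (b).* The restriction of $D$ to $B$ is already a model of (3). Enumerate the possible sorts and triples on a set of this size. For each choice, it remains to satisfy a Boolean combination of linear constraints on the values, together with $p\ne0$.

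Rational points are dense in any set defined by rational linear constraints. So a rational solution exists exactly when a real one does, and this is decidable by Tarski's theorem.

*Case (c).* Put the filters in negation normal form. Then every negation introduced in Lemma 3.3 applies to a formula with at most one free variable. After $\bar z$ is replaced by new constant symbols, $\theta$ is a sentence of the unary negation fragment. Concept inclusions and the four conditions above belong to this fragment too.

Replace $\beta(s,p,o)$ by
$$\bigvee_{c\in C}(p=c\wedge R_c(s,o))\ \vee\ (p\notin C\wedge\beta'(s,p,o)).$$
The role axioms now say that some $R_c$ are transitive, or are included in others or in their inverses. Finite satisfiability of the unary negation fragment with constants, transitive relations and such inclusions is decidable, by Danielski and Kieroński [18]. ∎

Case (a) covers unions of well-designed pattern trees with projection and property paths. A pattern tree returns the matches of its rooted subtrees that extend to no further child [19]. This is a disjoint union of flat queries of the form $P\ \mathtt{diff}\ P_1\cdots\mathtt{diff}\ P_n$.

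Containment in a pattern tree with projection is undecidable [4]. Hence so is set equivalence of such unions, and the proviso on $Q_2$ is needed. Bag equivalence of the same queries is decidable by Theorem 5.2.

### 5.2 The restrictions are needed

The first argument encodes polynomials by counts, as in [20].

**Proposition 5.3.** Allow computed variables in any one of filters, joins, `distinct`, keys, or `max`. Then bag equivalence is undecidable for negation-free queries without paths. Moreover, no sentence $\Psi_\equiv$ satisfying Theorems 4.6 and 4.7 can be computed.

*Proof.* Let $p$ be an integer polynomial, and let $t_i$ be the number of triples with predicate $c_i$. Using counts and `bind`, build queries $A$, $O$ and $I$ that each return a single mapping. They bind $v$ to $p(\bar t)^2$, $0$ and $1$, respectively.

Each of the following holds on a dataset exactly when $p(\bar t)\ne0$:

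- filtering $A$ by $v\ge1$ does not change it;
- $A\,.\,O$ is empty;
- applying `distinct` to $A\ \mathtt{union}\ O$, or grouping it by $v$, does not change it;
- the maximum of $v$ is the same in $A\ \mathtt{union}\ I$ as in $A$.

The existence of a root in nonnegative integers, or in positive integers, is undecidable [21]. This proves the first claim.

For the second, take a dataset with one triple for each $c_i$, on distinct non-constant subjects and objects. Its blow-ups realize exactly the positive vectors $\bar t$. Evaluating $\Psi_\equiv$ on it would decide whether $p$ has a positive root. ∎

**Proposition 5.4.** If filters may test two variables for identity, there are queries for which no sentence $\Psi_\equiv$ satisfies Theorems 4.6 and 4.7.

*Proof.* With such a test, a query can compute
$$\mathrm{Sum}_x\,\mathrm{Avg}\big(y:\beta(x,c,y):[x=y]\big).$$
Take a second query that does the same for another predicate $c'$.

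Let $D_{m,m'}$ have $c$-loops on $m$ non-constant IRIs and $c'$-loops on $m'$ others. On every blow-up, the two queries return $m$ and $m'$. So $\Psi_\equiv$ would hold in $D_{m,m'}$ exactly when $m=m'$.

On these datasets, path atoms are first-order definable and all non-constant elements have value $0$. But first-order logic cannot express that two unary predicates have the same size. ∎

## 6. Conclusions and Further Work

We have shown that the first-order approach to SPARQL containment extends, soundly and completely, to bag semantics and to aggregation of any depth. The conditions are that computed numbers are not tested and that no two variables are tested for identity. The reduction yields decision procedures for three classes of queries, covering property paths, linear comparisons and $\mathcal{SHI}$ axioms, respectively.

Several questions remain. Our sentences are very large, and we have neither determined the complexity of the decidable cases nor implemented the reduction. Division by computed numbers is not covered. Finally, Proposition 5.4 rules out our form of reduction in the presence of identity tests, but it does not settle whether equivalence of flat queries with nested averages and identity tests is decidable.
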